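# Maximum Principle and Existence of Optimal Controls for a Class of Nonconvex Infinite-Horizon Problems with Brownian Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider control-affine infinite-horizon problems with bounded states and controls and a dominating discount. The data depend on a shock adapted to a Brownian motion, the controls are nonanticipative, and the state equation has no diffusion term. The control set and the control cost may be nonconvex, so fixed costs are allowed. We prove that in a Brownian filtration the drift of every Itô process vanishes almost everywhere on its zero set. Hence the switching relations of the maximum principle can be differentiated on arbitrary singular sets. This yields ordinary optimal controls in two classes of problems. In the first, the stocks have separate dynamics and control costs, the problem is supermodular or linear-concave, and the shock satisfies a nondegeneracy condition. The second includes dissipative linear systems with strongly concave revenue, a finite control set or separable control costs, and sufficiently transitory Ornstein–Uhlenbeck shocks of arbitrarily small size. The first existence theorem is false in general filtrations.

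**Keywords:** infinite horizon, stochastic maximum principle, fixed costs, existence without convexity, singular controls, Brownian filtration.

## 1. INTRODUCTION

In models of capital accumulation and resource use the cost of the control is often nonconvex. A fixed charge may be due whenever investment is positive, or only finitely many regimes may be available. Aseev and Veliov [4] proved an infinite-horizon maximum principle that admits such costs. Under a condition of dominating discount type it holds in normal form, and its adjoint variable is given by the Cauchy type formula of [3]. Later developments can be found in [2, 5, 13].

That formula determines the adjoint variable, but it need not determine the control. The Hamiltonian may have several maximizers on a set of times of positive measure, which we call a *singular set*. Maximizing sequences can then oscillate between these maximizers, and there may be no optimal control at all. This happens at the steady state of the simplest investment model with a fixed cost (Example 5.1).

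Economists usually study fixed costs under uncertainty [1]: prices or productivity follow a diffusion, while capital obeys an ordinary differential equation. The general existence theorems do not cover this situation. Convexity can be dropped when the control acts through a nondegenerate noise, by Girsanov's theorem [8]. For degenerate equations one obtains relaxed controls, and ordinary ones under a convexity assumption [10, 12]. Baire category results for deterministic problems, surveyed in [19], do not decide whether a given model has a solution.

A classical way to prove existence for a given deterministic problem is to exclude singular sets by the maximum principle (see [14]). One differentiates the switching function, using the fact that the derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Under uncertainty the switching function is an Itô process, and the corresponding statement about its drift is false in general. For instance, the equation of sticky Brownian motion with drift,

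$$dX=dt+\mathbf 1_{\{X>0\}}\,dW,\qquad X(0)=0, \tag{1.1}$$

has a weak solution that spends positive time at zero.

The main goal of this paper is to remove this obstacle when the information is generated by a Brownian motion. We show that in this case the drift of *every* Itô process vanishes almost everywhere on its zero set (Theorem 3.1). No Markov property, nondegeneracy, or continuity of the coefficients is required. The proof uses the coupling introduced by Tsirelson [17] and developed in [6]. The closest earlier result is due to Warren [18], who used this coupling to show that the filtration of sticky Brownian motion and its driving noise is not Brownian; see also [11]. To our knowledge, the statement for general Itô processes is new.

We then add the differentiated switching relations to the stochastic maximum principle with an explicit adjoint variable (Theorem 3.2). For the two classes of problems described in the abstract, these relations show that singular sets are null. Thus an optimal control exists, it is adapted to the given Brownian motion, and the maximum condition determines it from the state, the shock, and the adjoint variable (Theorems 4.1 and 4.2). With one state variable, no concavity of any kind is needed. Unlike [4], we assume that the controls are bounded and the functional converges.

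Section 2 contains the setting and treats the convexified problem. Section 3 is devoted to the maximum principle, and Section 4 to existence. Section 5 gives an economic example and three counterexamples that mark the limits of the existence theorems.

## 2. STATEMENT OF THE PROBLEM AND PRELIMINARIES

Let $W$ be a $d$-dimensional Brownian motion and $(\mathcal F_t)$ its augmented natural filtration. All processes are progressively measurable, and "a.e." refers to $dt\times d\mathsf P$. An *Itô process* has the form

$$X(t)=X(0)+\int_0^t\mu\,ds+\int_0^tZ\,dW,$$

where $|\mu|+|Z|^2$ is almost surely locally integrable. We call $\mu$ its *drift* and $Z$ its *diffusion coefficient*. The standard facts of stochastic calculus used below can be found in [15].

The *shock* is an Itô process $\theta$ in $\mathbb R^l$ with

$$d\theta=\beta(\theta)\,dt+\sigma(\theta)\,dW,$$

where $\beta$ and $\sigma$ are Borel functions. Time may be one of its coordinates. We write $Lh=\langle\beta,h_\theta\rangle+\frac12\operatorname{tr}(\sigma\sigma^*h_{\theta\theta})$.

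Problem $(P)$ is

$$J(u)=\mathsf E\int_0^\infty e^{-\rho t}\big[F(x,\theta)-\langle p(x,\theta),u\rangle-C(u)\big]\,dt\to\max, \tag{2.1}$$

$$\dot x=f(x,\theta,u):=f_0(x,\theta)+\sum_{i=1}^mu_if_i(x),\qquad x(0)=x_0\in\mathbb R^n, \tag{2.2}$$

$$u(t)\in U. \tag{2.3}$$

Here $U\subset\mathbb R^m$ is nonempty and compact, $C\colon U\to\mathbb R$ is bounded and lower semicontinuous, and $F,p,f_0,\dots,f_m$ are of class $C^2$. A *control* is a process with values in $U$. A *relaxed control* is a process with values in $\operatorname{co}U$. Controls that agree a.e. are identified. Put $g=F-\langle p,u\rangle$.

**Assumption (A1).** *There is a compact convex set $G$ such that the trajectory of every relaxed control exists on $[0,\infty)$ and stays in $G$. The functions $f$ and $f_x$ are bounded on $G\times\mathbb R^l\times\operatorname{co}U$.*

**Assumption (A2).** *There are a number $\lambda>0$ and a Borel function $\Lambda\ge1$ such that on $G\times\mathbb R^l\times\operatorname{co}U$*

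$$\langle f_xy,y\rangle\le\lambda|y|^2\quad(y\in\mathbb R^n),\qquad |F|+|F_x|+|p|+|p_x|\le\Lambda(\theta),$$

*and $\mathsf E\int_0^\infty e^{(\lambda-\rho)t}\Lambda(\theta(t))\,dt<\infty$.*

The second assumption is a dominating discount condition; it implies $\rho>\lambda$.

For $\varphi\in\mathbb R^m$ let

$$\mathcal M(\varphi)=\operatorname*{arg\,max}_{u\in U}\,[\langle\varphi,u\rangle-C(u)].$$

This mapping has nonempty compact values and a closed graph, so it has a Borel selection. We call $\varphi$ a *tie* if $\mathcal M(\varphi)$ contains more than one point.

Let $\widehat C$ be the convex envelope of $C$ on $\operatorname{co}U$. It is bounded and lower semicontinuous. The maximizers of $\langle\varphi,u\rangle-\widehat C(u)$ form the set $\operatorname{co}\mathcal M(\varphi)$, and $\widehat C=C$ on $\mathcal M(\varphi)$. Replacing $U$ and $C$ by $\operatorname{co}U$ and $\widehat C$ gives the *convexified problem* $(\widehat P)$, with functional $\widehat J$.

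**Definition 2.1.** *Problem $(P)$ is linear-concave if $f=Ax+Bu$ with constant matrices $A$ and $B$, the function $p$ does not depend on $x$, and $F$ is concave in $x$.*

**Definition 2.2.** *Problem $(P)$ has separate stocks if $m=n$, the set $G$ is a product of intervals, $U=\prod U_i$, $C(u)=\sum C_i(u_i)$, $p_i=p_i(x_i,\theta)$, and*

$$\dot x_i=a_i(x_i,\theta)+b_i(x_i)u_i,\qquad b_i>0,\quad i=1,\dots,n.$$

In the latter case the stocks interact through $F$ only. Recall that $F$ is *supermodular* if

$$F(x\vee x',\theta)+F(x\wedge x',\theta)\ge F(x,\theta)+F(x',\theta),\qquad x,x'\in G,$$

where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum (see [16]). For $n=1$ this always holds.

**Lemma 2.1.** *Let* (A1) *and* (A2) *hold. Then $(\widehat P)$ has a solution in each of the following cases:*

(a) *the problem is linear-concave;*

(b) *the problem has separate stocks and $F$ is supermodular.*

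*In case* (a) *the solution is unique if $F$ is strictly concave in $x$ and $B$ is injective.*

**Proof.** The relaxed controls form a bounded closed convex subset of $L^2(e^{-\rho t}dt\times d\mathsf P)$. In case (a), $\widehat J$ is concave and, by Fatou's lemma, upper semicontinuous. Hence it attains its maximum. Under strict concavity all solutions have the same trajectory, which determines the control if $B$ is injective.

For (b) we first note a closure property. Suppose that the trajectories $x^j$ of relaxed controls $u^j$ converge pointwise to $x$. Pass to a subsequence along which $\limsup\widehat J(u^j)$ is attained and $u^j\to u$ weakly. Since the $u^j$ are bounded, they also converge against integrable test functions. The functions $f$ and $g$ are affine in $u$, so $x$ is the trajectory of $u$ and the integrals of $g$ converge. The integral of $\widehat C$ is weakly lower semicontinuous. Therefore $\widehat J(u)\ge\limsup\widehat J(u^j)$.

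Now take two relaxed controls $u,u'$ with trajectories $x,x'$, and exchange $u_i$ and $u_i'$ on the set $\{x_i<x_i'\}$. Since $\dot x_i=\dot x_i'$ a.e. on $\{x_i=x_i'\}$, the new controls generate $x\vee x'$ and $x\wedge x'$. The sum of the terms containing $p$ and $\widehat C=\sum\widehat C_i$ is unchanged, and the sum of the terms containing $F$ does not decrease. Thus, if $x$ is $\varepsilon$-optimal and $x'$ is $\varepsilon'$-optimal, then $x\vee x'$ is $(\varepsilon+\varepsilon')$-optimal.

Choose $2^{-j}$-optimal trajectories $x^j$. By the closure property, $\sup_{j\ge k}x^j$ is a $2^{1-k}$-optimal trajectory. These trajectories decrease in $k$, and by the same property their limit is optimal. □

**Lemma 2.2.** *Suppose that $(\widehat P)$ has a solution, and that for every solution $u_*$ there is a process $\varphi$ with $u_*\in\mathcal M(\varphi)$ a.e. Then $(P)$ and $(\widehat P)$ have the same value and the same solutions.*

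**Proof.** We have $J\le\widehat J$ on controls, and $J(u_*)=\widehat J(u_*)$ for each solution $u_*$ of $(\widehat P)$. Hence the values agree and $u_*$ solves $(P)$. Conversely, a solution $u$ of $(P)$ satisfies $\widehat J(u)\ge J(u)=\max\widehat J$. □

## 3. MAXIMUM PRINCIPLE

We begin with the result that allows switching functions to be differentiated. Its assertion about $Z$ is classical and holds in any filtration. The assertion about $\mu$ depends on the filtration being Brownian, as (1.1) shows.

**Theorem 3.1.** *Let $X$ be a real Itô process in the augmented natural filtration of $W$, with drift $\mu$ and diffusion coefficient $Z$. Then*

$$Z=0\quad\text{and}\quad\mu=0\qquad\text{a.e. on }\{X=0\}.$$

The coupling in Step 2 below, and the idea that two imperfectly correlated processes do not leave zero together, come from [17, 6]. We give all the details that we need.

**Proof.** The occupation times formula gives $\int\mathbf 1_{\{X=0\}}|Z|^2dt=0$, which is the first assertion. By stopping, we may assume that $\int_0^\infty(|\mu|+|Z|^2)\,dt$ is bounded by a constant.

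*Step 1: reduction to local time.* Put $V=X^+$. By Tanaka's formula,

$$dV=\mathbf 1_{\{X>0\}}dX+dK,\qquad dX^-=-\mathbf 1_{\{X<0\}}dX+d\widetilde K. \tag{3.1}$$

The processes $K$ and $\widetilde K$ start at zero, are continuous, nondecreasing, and integrable, and increase only on $\{X=0\}$. Subtraction gives

$$dK-d\widetilde K=\mathbf 1_{\{X=0\}}\mu\,dt.$$

So it is enough to prove that the pathwise derivatives of $K$ and $\widetilde K$ vanish a.e. Since $X$ can be replaced by $-X$, we consider only $K$.

Write $dK=\dot K\,dt+dK^{\rm s}$, where $dK^{\rm s}$ is singular with respect to $dt$. Left difference quotients give a progressively measurable version of $\dot K$ that vanishes on $\{X\ne0\}$. Set

$$I(t)=\int_0^t\mathbf 1_{\{X>0\}}|\mu|\,d\tau .$$

Fix $s<t$ and $D\in\mathcal F_s$, and let $\Delta$ denote the increment over $[s,t]$. We shall prove that

$$\mathsf E\,\mathbf 1_D\,\Delta V\le2\,\mathsf E\,\mathbf 1_D\,(\Delta I+\Delta K^{\rm s}). \tag{3.2}$$

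*Step 2: a correlated copy.* On a product space take a Brownian motion $\widetilde W$ independent of $W$. For $0<r<1$ put

$$W'=rW+\sqrt{1-r^2}\,\widetilde W.$$

Both $W$ and $W'$ are Brownian motions in the joint filtration, and the pair $(W,W')$ is exchangeable.

Every random object in Step 1 is a measurable functional of $W$. A prime will denote the same functional of $W'$. The primed processes satisfy (3.1) with $W'$ in place of $W$. For every integrable functional $\Phi$,

$$\mathsf E|\Phi-\Phi'|\to0\qquad\text{as }r\to1. \tag{3.3}$$

Indeed, this is clear for bounded continuous functions of finitely many values of $W$. Such functions are dense in $L^1$, and $\Phi\mapsto\Phi'$ is an isometry.

*Step 3: an estimate for the minimum.* Let $\alpha=1/(1+r)$, so that $1/2<\alpha<1$ and $\alpha r=1-\alpha$. Take $N,\delta>0$ with $N\delta^{2\alpha-1}<1$, and define

$$P_1=V+\delta,\qquad P_2=V'+\delta,\qquad P_3=N(P_1P_2)^\alpha,\qquad R=\min\{P_1,P_2,P_3\}.$$

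Put $z=\mathbf 1_{\{X>0\}}Z/P_1$ and $z'=\mathbf 1_{\{X'>0\}}Z'/P_2$. The second order term in Itô's formula for $P_3$ is

$$P_3\Big[\tfrac12\alpha(\alpha-1)(|z|^2+|z'|^2)+\alpha^2r\langle z,z'\rangle\Big]dt=-\tfrac12\alpha(1-\alpha)P_3|z-z'|^2dt,$$

which is nonpositive. Apply Tanaka's formula twice to the minimum. Its local time terms are also nonpositive, so

$$\Delta R\le\int_s^t(\pi_1\,dV+\pi_2\,dV'). \tag{3.4}$$

Here $(\pi_1,\pi_2)$ equals $(1,0)$, $(0,1)$, or $(\alpha P_3/P_1,\alpha P_3/P_2)$, according as the first index attaining the minimum is $1$, $2$, or $3$. In all cases $0\le\pi_1,\pi_2\le1$.

On $\{V=V'=0\}$ only $P_3$ attains the minimum, and $\pi_1=\pi_2=\alpha N\delta^{2\alpha-1}$. As $dK$ is carried by $\{V=0\}$, it follows that

$$\pi_1\,dK\le\big(\mathbf 1_{\{X'>0\}}+N\delta^{2\alpha-1}\big)\,dK.$$

The symmetric inequality holds for $\pi_2\,dK'$.

Substitute (3.1) into (3.4), multiply by $\mathbf 1_{D\cap D'}$, and take expectations. The stochastic integrals are square integrable martingales and drop out. Using exchangeability for the primed terms, we obtain

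$$\mathsf E\,\mathbf 1_{D\cap D'}\Delta R\le2\,\mathsf E\,\mathbf 1_D\Big(\Delta I+\int_s^t\mathbf 1_{\{X'>0\}}dK\Big)+2N\delta^{2\alpha-1}\,\mathsf EK(t).$$

Let $\delta\to0$ and then $N\to\infty$. Since $0\le R\le V+\delta$, dominated convergence gives

$$\mathsf E\,\mathbf 1_{D\cap D'}\Delta(V\wedge V')\le2\,\mathsf E\,\mathbf 1_D(\Delta I+\Delta K^{\rm s})+2\,\mathsf E\int_s^t\mathbf 1_{\{X=0,\,X'>0\}}\dot K\,d\tau. \tag{3.5}$$

*Step 4: conclusion.* Let $r\to1$. By (3.3), the left-hand side of (3.5) tends to $\mathsf E\,\mathbf 1_D\Delta V$. Applying (3.3) to $\mathbf 1_{\{X(\tau)=0\}}$, we also get $\mathsf P(X(\tau)=0,\,X'(\tau)>0)\to0$ for each $\tau$. Since $\dot K$ is integrable, the last term in (3.5) tends to zero. This proves (3.2).

On the other hand, (3.1) implies

$$\mathsf E\,\mathbf 1_D\Delta V\ge\mathsf E\,\mathbf 1_D\Big(-\Delta I+\Delta K^{\rm s}+\int_s^t\dot K\,d\tau\Big).$$

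Together with (3.2), this shows that

$$K^{\rm s}(t)+3I(t)-\int_0^t\dot K\,d\tau$$

is a submartingale. It is continuous and of finite variation, so it is nondecreasing by the Doob–Meyer decomposition. Differentiating it, we find $\dot K\le3\cdot\mathbf 1_{\{X>0\}}|\mu|$ a.e. But $\dot K\ge0$, and $\dot K=0$ on $\{X>0\}$. Hence $\dot K=0$ a.e. □

**Remark 3.1.** The theorem also applies to optimal stopping. Consider a reflected backward equation $dY=-h\,dt-dK+Z\,dW$ in a Brownian filtration, where $h$ is the driver evaluated along the solution. Suppose that the lower obstacle $O$ is an Itô process with drift $\mu$. Proposition 4.2 of [9] states that

$$0\le dK\le\mathbf 1_{\{Y=O\}}(h+\mu)^-dt.$$

In particular, $Y-O$ is an Itô process. By Theorem 3.1, the second inequality is always an equality.

We return to the control problem. Given a relaxed control $u_*$ with trajectory $x_*$, let $Y_*$ solve $\dot Y_*=f_x(x_*,\theta,u_*)Y_*$ with $Y_*(0)$ the identity matrix. The current value adjoint variable is defined by the conditional form of the Cauchy type formula of [3, 4]:

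$$\xi(t)=e^{\rho t}\,[Y_*(t)^*]^{-1}\,\mathsf E\Big[\int_t^\infty e^{-\rho s}\,Y_*(s)^*g_x(x_*(s),\theta(s),u_*(s))\,ds\,\Big|\,\mathcal F_t\Big]. \tag{3.6}$$

By (A2), $\|Y_*(s)Y_*(t)^{-1}\|\le e^{\lambda(s-t)}$ for $s\ge t$, and the integral converges in $L^1$. The *switching process* $\varphi$ has the components

$$\varphi_i=\langle\xi,f_i(x_*)\rangle-p_i(x_*,\theta),\qquad i=1,\dots,m.$$

Below, omitted arguments are $(x_*,\theta,u_*)$.

Let $h$ be a bounded process and let $\dot y=f_xy+h$ with deterministic $y(0)$. Variation of constants, Fubini's theorem, and conditioning on $\mathcal F_t$ give

$$\mathsf E\int_0^\infty e^{-\rho t}\langle g_x,y\rangle\,dt=\langle\xi(0),y(0)\rangle+\mathsf E\int_0^\infty e^{-\rho t}\langle\xi,h\rangle\,dt. \tag{3.7}$$

All these integrals converge absolutely by (A2).

**Theorem 3.2.** *Let* (A1) *and* (A2) *hold, and let $u_*$ solve $(\widehat P)$. Then*

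(i) *$\xi$ is an Itô process with drift $\rho\xi-f_x^*\xi-g_x$;*

(ii) *$u_*\in\operatorname{co}\mathcal M(\varphi)$ a.e.;*

(iii) *for all $w\in\mathbb R^m$ and $q\in\mathbb R$, with $f^w=\sum w_if_i$ and $p^w=\langle w,p\rangle$, the relation*

$$\langle\xi,\,f^w_xf-f_xf^w\rangle+\rho(p^w+q)-\langle g_x,f^w\rangle-\langle p^w_x,f\rangle-Lp^w=0 \tag{3.8}$$

*holds a.e. on the set $\{\langle w,\varphi\rangle=q\}$.*

*Conversely, in a linear-concave problem every relaxed control satisfying* (ii), *with $\xi$ given by* (3.6), *solves $(\widehat P)$.*

Assertions (i), (ii), and the converse are of a familiar type (cf. [7]). The new assertion is (iii), in which the singular set need not contain any time interval.

**Proof.** The conditional expectation in (3.6) is a martingale minus an absolutely continuous process. The martingale representation theorem and the product rule give (i).

Let $v$ be a relaxed control, and let $x^\varepsilon$ be the trajectory of $u_*+\varepsilon(v-u_*)$, where $0<\varepsilon\le1$. By (A1) and (A2), $|x^\varepsilon-x_*|\le\mathrm{const}\cdot\varepsilon e^{\lambda t}$. Pathwise, $(x^\varepsilon-x_*)/\varepsilon$ converges to the solution of

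$$\dot y=f_xy+\sum_i(v_i-u_{*i})f_i,\qquad y(0)=0.$$

Optimality, the convexity of $\widehat C$, dominated convergence, and (3.7) yield

$$\mathsf E\int_0^\infty e^{-\rho t}\big[\langle\varphi,v-u_*\rangle-\widehat C(v)+\widehat C(u_*)\big]dt\le0. \tag{3.9}$$

Choose $v\in\mathcal M(\varphi)$ by a Borel selection. The integrand is then nonnegative, so it vanishes a.e. This is (ii).

By (i) and Itô's formula, $\langle w,\varphi\rangle-q=\langle\xi,f^w\rangle-p^w-q$ is an Itô process. On its zero set its drift equals the left-hand side of (3.8). Thus (iii) follows from Theorem 3.1.

Finally, in a linear-concave problem, concavity and (3.7) bound $\widehat J(v)-\widehat J(u_*)$ from above by the left-hand side of (3.9). Under (ii) this bound is nonpositive. □

## 4. EXISTENCE OF OPTIMAL CONTROLS

Consider first a problem with separate stocks. Let $Q_i$ be the set of numbers $q$ for which $qv-C_i(v)$ has more than one maximizer on $U_i$. These are points of nondifferentiability of a convex function of $q$, so $Q_i$ is at most countable. For $q\in Q_i$ define

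$$k_{i,q}=\frac{p_i+q}{b_i},\qquad S_{i,q}(x,\theta)=F_{x_i}+\frac{\partial(a_ik_{i,q})}{\partial x_i}+Lk_{i,q}-\rho k_{i,q}.$$

Thus $S_{i,q}$ is the marginal revenue of the $i$th stock minus its user cost at the shadow price $k_{i,q}$. Without shocks, $S_{i,q}=0$ is the usual equation of a singular arc. We require that the shock move this equation.

**Assumption (A3).** *For each $i$ and $q\in Q_i$, the function $S_{i,q}$ is of class $C^2$, and $\sigma(\theta)^*\,\partial S_{i,q}/\partial\theta\ne0$ at all zeros of $S_{i,q}$ in $G\times\mathbb R^l$.*

This assumption involves only the data, and it places no lower bound on the size of the noise.

**Theorem 4.1.** *Let $(P)$ have separate stocks and satisfy* (A1)–(A3). *Then along every solution $u_*$ of $(\widehat P)$ the maximizer is unique:*

$$\mathcal M(\varphi(t))=\{u_*(t)\}\quad\text{a.e.} \tag{4.1}$$

*If, in addition, $F$ is supermodular (in particular, if $n=1$) or the problem is linear-concave, then $(P)$ has an optimal control, and every optimal control satisfies* (4.1) *with $\xi$ given by* (3.6). *In the linear-concave case with $F$ strictly concave in $x$, there is exactly one control satisfying these relations.*

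**Proof.** Fix $i$ and $q\in Q_i$. Write $k=k_{i,q}$ and $S=S_{i,q}$, and put

$$E=\{\varphi_i=q\}=\{\xi_i=k(x_{*i},\theta)\}.$$

Let a prime now denote $\partial/\partial x_i$. On $E$ the drift of the Itô process $\xi_i-k(x_{*i},\theta)$ equals

$$\rho k-k(a_i'+b_i'u_{*i})-F_{x_i}+p_i'u_{*i}-k'(a_i+b_iu_{*i})-Lk.$$

Since $(kb_i)'=p_i'$, the control cancels and this expression equals $-S$. By Theorem 3.1, $S(x_*,\theta)=0$ a.e. on $E$.

The process $S(x_*,\theta)$ is again an Itô process. As $x_*$ is absolutely continuous, its diffusion coefficient is $\sigma^*S_\theta$. By Theorem 3.1 this coefficient also vanishes a.e. on $E$. In view of (A3), $E$ is null.

The process $\varphi$ is a tie only on the union of these countably many sets. Hence Theorem 3.2(ii) gives (4.1). The remaining assertions follow from Lemmas 2.1 and 2.2 and the converse part of Theorem 3.2. □

**Remark 4.1.** Suppose that $\sigma$ and all $S_{i,q}$ are of class $C^\infty$, the matrix $\sigma\sigma^*$ is everywhere nonsingular, and each $S_{i,q}$ is real analytic in $\theta$. Then (A3) can be replaced by the condition that $S_{i,q}(x,\cdot)\not\equiv0$ for all $x\in G$, all $i$, and all $q\in Q_i$. Indeed, by repeating the argument with the diffusion coefficient, we see that all iterated derivatives of $S$ along the columns of $\sigma$ vanish a.e. on $E$. Then so do all its derivatives in $\theta$, and $E$ is null by analyticity.

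If the dynamics of the stocks are coupled, relation (3.8) still contains the adjoint variable, whose fluctuations may offset those of the shock. We show that this is impossible when the shock is sufficiently transitory.

Consider problem $(P)$ with $\rho>0$, $d=l=n$, $p=0$, and

$$\dot x=Ax+Bu,\qquad F(x,\theta)=F^0(x)+\langle\theta,x\rangle,\qquad d\theta=-\kappa\theta\,dt+\varepsilon\,dW, \tag{4.2}$$

where $\kappa\ge0$ and $\varepsilon\ne0$.

**Assumption (A4).** *The matrix $B$ is injective, and there are positive constants $\nu,c_0,c_1$ such that*

$$\langle Ay,y\rangle\le-\nu|y|^2,\qquad c_0|y|^2\le-\langle F^0_{xx}(x)y,y\rangle\le c_1|y|^2,\qquad x,y\in\mathbb R^n.$$

*All ties lie in at most countably many hyperplanes $\{\langle w_j,\varphi\rangle=q_j\}$, normalized by $|Bw_j|=1$.*

The condition on ties holds for every finite $U$. It also holds for every separable cost on a product set, in particular whenever $m=1$. Put $\eta_j=Bw_j$ and

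$$\chi=\sup_j\operatorname{dist}(A\eta_j,\mathbb R\eta_j)\le\|A\|,$$

with $\chi=0$ if there are no ties.

**Theorem 4.2.** *Let problem* (4.2) *satisfy* (A4) *and*

$$n\chi^2c_1<c_0(\rho+2\nu)(\rho+2\kappa). \tag{4.3}$$

*Then for every $\varepsilon\ne0$ and all $x_0$ and $\theta(0)$ there is a unique optimal control. It is the only control satisfying* (4.1) *with $\xi$ given by* (3.6).

**Proof.** Assumptions (A1) and (A2) hold with $G$ a large ball, $\lambda=\rho/2$, and $\Lambda=\mathrm{const}\cdot(1+|\theta|)$. By Lemma 2.1, problem $(\widehat P)$ has a unique solution. Denote the initial value of its adjoint variable by $\Xi(x_0,\theta(0))$.

We first show that $\Xi$ is Lipschitz continuous. Compare the solutions for two initial data and the same $W$, and let $\Delta$ now denote their difference. Then $\Delta\theta(t)=e^{-\kappa t}\Delta\theta(0)$. The difference of the marginal revenues is

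$$\Gamma=\Delta\theta-H\Delta x,$$

where $H(t)$ is the average of $-F^0_{xx}$ over the segment joining the two states. Write $\|h\|_H^2=\mathsf E\int_0^\infty e^{-\rho t}\langle H^{-1}h,h\rangle\,dt$. Formula (3.6) and the Cauchy–Schwarz inequality give

$$|\Delta\xi(0)|\le\gamma\|\Gamma\|_H,\qquad\gamma^2=\frac{c_1}{\rho+2\nu}. \tag{4.4}$$

The maximum condition implies $\langle\Delta\xi,B\Delta u\rangle\ge0$. Apply (3.7) with $y=\Delta x$ to both adjoint variables and subtract. This gives

$$\mathsf E\int_0^\infty e^{-\rho t}\langle\Gamma,\Delta x\rangle\,dt\ge\langle\Delta\xi(0),\Delta x(0)\rangle.$$

Substituting $\Delta x=H^{-1}(\Delta\theta-\Gamma)$ and using (4.4), we get $\|\Gamma\|_H\le\|\Delta\theta\|_H+\gamma|\Delta x(0)|$. Consequently,

$$|\Delta\xi(0)|\le\ell\,|\Delta\theta(0)|+\gamma^2|\Delta x(0)|,\qquad\ell^2=\frac{c_1}{c_0(\rho+2\nu)(\rho+2\kappa)}. \tag{4.5}$$

Next, fix $t$ and condition on $\mathcal F_t$. For almost every past, $u_*(t+\cdot)$ is a relaxed control for the initial data $(x_*(t),\theta(t))$ and the Brownian motion $W(t+\cdot)-W(t)$. Its adjoint variable (3.6) is $\xi(t+\cdot)$, and it satisfies the maximum condition. By the converse part of Theorem 3.2 it is optimal. Uniqueness gives $\xi(t)=\Xi(x_*(t),\theta(t))$ almost surely.

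The path $x_*$ is Lipschitz continuous, and the quadratic variations of the coordinates of $\theta$ sum to $n\varepsilon^2t$. Apply (4.5) to the increments of $\xi$ over fine partitions of an interval. For any fixed $\zeta\in\mathbb R^n$, the diffusion coefficient $Z^\zeta$ of $\langle\zeta,\xi\rangle$ then satisfies

$$|Z^\zeta|^2\le n\ell^2|\zeta|^2\varepsilon^2\quad\text{a.e.} \tag{4.6}$$

Fix $j$ and omit this index. Write $A\eta=c\eta+\zeta$ with $|\zeta|\le\chi$, and let $E=\{\langle\eta,\xi\rangle=q\}$. Relation (3.8) becomes

$$\langle\zeta,\xi\rangle+\langle\eta,\theta\rangle+\langle\eta,F^0_x(x_*)\rangle+(c-\rho)q=0\quad\text{a.e. on }E.$$

The left-hand side is an Itô process with diffusion coefficient $Z^\zeta+\varepsilon\eta$. By Theorem 3.1, $|Z^\zeta|=|\varepsilon|$ a.e. on $E$. But (4.3) and (4.6) give $|Z^\zeta|<|\varepsilon|$ a.e. Hence $E$ is null.

This holds for every $j$, so (4.1) follows. Lemma 2.2 and Theorem 3.2 complete the proof. □

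Condition (4.3) does not involve $\varepsilon$, and for any $\rho>0$ it holds for all large $\kappa$. We do not know whether it can be omitted for the shock in (4.2).

## 5. EXAMPLES

**Example 5.1 (investment with a fixed cost).** We modify the investment model of [4, Section 4] by taking bounded investment, a smooth revenue function, a fixed cost, and random productivity:

$$\mathsf E\int_0^\infty e^{-\rho t}\Big[e^{\theta(t)}R(x)-\frac b2u^2-K\mathbf 1_{\{u>0\}}\Big]dt\to\max,$$

$$\dot x=-\nu x+u,\qquad x(0)=x_0\ge0,\qquad0\le u\le M.$$

Here $\theta(t)=\beta t+\varepsilon W(t)$, the constants $b,K,\nu$ are positive, and $\rho>\max\{0,\beta+\varepsilon^2/2\}$. We assume $R\in C^3$, $R'>0$, and $\bar v:=\sqrt{2K/b}<M$. The only tie is $q=\sqrt{2Kb}$, where $\mathcal M(q)=\{0,\bar v\}$.

First let $\varepsilon=\beta=0$. Suppose that $R$ is strictly concave, $R'(x_0)=(\rho+\nu)q$, and $0<\nu x_0<\bar v$. Since $C(u)\ge qu$, integration by parts gives

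$$J(u)\le qx_0+\mathsf E\int_0^\infty e^{-\rho t}\big[R(x)-(\rho+\nu)qx\big]dt\le qx_0+\frac{R(x_0)-(\rho+\nu)qx_0}{\rho}.$$

Fast switching between $0$ and $\bar v$ with mean $\nu x_0$ approaches this bound. Attaining it would require both $u\in\{0,\bar v\}$ and $u=\nu x_0$ a.e. Hence there is no optimal control.

Now let $\varepsilon\ne0$. Then $S=e^\theta R'(x)-(\rho+\nu)q$ and $S_\theta>0$, so Theorem 4.1 applies. An optimal control exists for every $x_0$, however small $\varepsilon$ is, and $R$ need not be concave. Every optimal control satisfies

$$u_*(t)=\begin{cases}0,&\xi(t)<q,\\ \min\{M,\xi(t)/b\},&\xi(t)>q,\end{cases}$$

$$\xi(t)=\mathsf E\Big[\int_t^\infty e^{-(\rho+\nu)(s-t)+\theta(s)}R'(x_*(s))\,ds\,\Big|\,\mathcal F_t\Big],$$

and the set $\{\xi=q\}$ is null.

The remaining examples share one construction, which works in any filtration in which $W$ is a Brownian motion. Let $\rho=1$, $p=0$, and $\dot x=Ax+Bu$, with $A$ and $B$ as in (A4). Choose an Itô process $\xi$ with drift $\mu$ such that its martingale part is square integrable on bounded intervals and $\mathsf E(|\xi(t)|+|\mu(t)|)=O(e^{3t/4})$. Choose two controls $u^0,u^1\in\mathcal M(B^*\xi)$, and let $\bar x$ be the trajectory of $\bar u=(u^0+u^1)/2$. Put

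$$F=\langle\xi-A^*\xi-\mu+\bar x,\,x\rangle-\tfrac12|x|^2. \tag{5.1}$$

In each example $\xi$ and $\mu$ are smooth functions of the shock, and we include $\bar x$ among the coordinates of the shock. Then (A1) and (A2) hold.

The process $e^{-t}e^{A^*t}\xi(t)$ has drift $-e^{-t}e^{A^*t}F_x(\bar x,\theta)$ and tends to zero in $L^1$. Hence formula (3.6) for $\bar u$ returns $\xi$. The sufficiency and uniqueness arguments above did not use the Brownian filtration, so $\bar u$ is the unique solution of $(\widehat P)$.

Alternating $u^0$ and $u^1$ on intervals of length $1/j$ gives controls whose payoffs tend to $\widehat J(\bar u)$ as $j\to\infty$. An optimal control in $(P)$ would therefore equal $\bar u$ and satisfy $C(\bar u)=\widehat C(\bar u)$ a.e. Consequently, *$(P)$ has no solution if $\bar u\notin\mathcal M(B^*\xi)$ on a set of positive measure.*

**Example 5.2 (a non-Brownian filtration).** We recall the time change construction of a weak solution of (1.1) (cf. [11]). Let $W_0$ be a Brownian motion, let $h(t)=\max_{s\le t}(-W_0(s)-s)$, and let $\tau$ be the inverse of $t\mapsto t+h(t)$. Then

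$$\theta_1(t)=t+W_0(\tau(t))\ge0,\qquad\tau(t)=\int_0^t\mathbf 1_{\{\theta_1>0\}}\,ds.$$

So $\theta_1$ solves (1.1) with a Brownian motion $W_1$ on an extended space. It spends the time $h(\infty)>0$ at zero. Let $\theta_2=W_2$ be a further, independent Brownian motion, and use the joint filtration.

Take $n=m=1$, $A=-1$, $B=1$, $U=\{0,1\}$, $C=0$, and

$$\xi=\theta_1e^{\theta_2},\qquad u^0=\mathbf 1_{\{\theta_1>0\}},\qquad u^1=1.$$

Then $\mu=e^{\theta_2}(1+\theta_1/2)$. The only tie is $q=0$, and with $\theta_3=\bar x$ we have

$$S=F_x=e^{\theta_2}\big(\tfrac32\theta_1-1\big)+\theta_3-x.$$

The first component of $\sigma^*S_\theta$ is nonzero if $\theta_1>0$, and the second is nonzero if $\theta_1\le0$. Thus all assumptions of Theorem 4.1 hold, except that the filtration is not generated by $W$. Yet $\bar u=1/2$ on $\{\theta_1=0\}$, so there is no optimal control.

**Example 5.3 (a joint fixed cost).** We return to the Brownian filtration. Let $\dot x=-x+u$ in $\mathbb R^2$, let $U$ be the closed unit disc, and let $C(u)=\mathbf 1_{\{u\ne0\}}$. The ties form the unit circle. Put

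$$\theta_2=W_2,\qquad d\theta_1=c(\theta_2)\,dW_1,\quad c=2+\tanh,\qquad\xi=(\cos\theta_1,\sin\theta_1).$$

Then $\mu=-c^2\xi/2$, and $F_x=(2+c^2/2)\xi+\bar x-x$ has a nonsingular diffusion matrix. With $u^0=0$ and $u^1=\xi$ we get $\bar u=\xi/2\notin\mathcal M(\xi)$, so there is no optimal control. Thus Theorem 4.1 does not extend to general nonseparable control sets and costs.

**Example 5.4 (coupled stocks).** Again in the Brownian filtration, let

$$\dot x_1=-x_1+u,\qquad\dot x_2=x_1-x_2,\qquad x_0=(\tfrac12,\tfrac12),$$

with $U=\{0,1\}$ and $C=0$. Put

$$d\theta_1=\theta_2\,dt+dW_1,\qquad\theta_2=W_2,\qquad\xi=(0,\theta_1),\qquad u^0=0,\quad u^1=1.$$

Then $\bar u\equiv1/2$ and $\bar x\equiv x_0$, and there is no optimal control. Here $F_x=(-\theta_1,\,2\theta_1-\theta_2)+x_0-x$. Thus the shock in Theorem 4.2 cannot be replaced by an arbitrary nondegenerate linear diffusion.
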